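\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Overlap Suffices for Exact Fine Balance\\ with Multi-valued Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Template matching searches each treatment group for a subsample whose covariate marginals equal those of a random sample from a target population. With three or more covariates this is an NP-hard integer program, yet it can attain perfect balance in applications with many covariates. We prove that, after slight trimming, overlap alone guarantees perfect balance, whatever the covariates are. First, the required template size is nearly linear in the total number $d$ of categories and logarithmic in the number of treatments. Second, the template can be almost as large as overlap allows, and each matched sample can be made a probability sample from the trimmed population. Third, a template of size $T$ with an overlap margin $\varepsilon$ loses only $\min\{d/\varepsilon,\sqrt{Td}\}$ units to trimming, up to logarithmic factors, and this order is optimal. The proof combines an entropy argument with a sequential coupling. It applies to sums in any abelian group and needs none of the anti-concentration or lattice conditions used in earlier work on random integer programs.
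\end{abstract}

\section{Introduction}

\subsection{The appeal of fine balance}

Two samples are finely balanced if they have the same number of units in every category of every covariate (Rosenbaum, Ross and Silber 2007). The property can be checked in a table. It removes every additive function of the covariates from a comparison of means, and it does not require any two units to be alike.

Bennett, Vielma and Zubizarreta (2020), extending Silber et al.\ (2014), use fine balance to compare many treatments. They draw a random template from the target population and match each treatment group to it by integer programming. In their study of the 2010 Chilean earthquake, each of ten exposure groups of roughly 12,000 students contained 1,000 students who reproduced the template exactly on all 14 marginals. Those covariates have billions of possible combinations.

\subsection{Three questions}

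The first question is why such samples exist. Bennett et al.\ show that their linear relaxation is integral for two covariates or for nested covariates, and that integrality fails for three. From three covariates on, the basic fine balance problems are NP-hard (see also Hochbaum, Levin and Rao 2020). Rounding a fractional solution gives a small imbalance, but in general not zero. Wang and Zubizarreta (2019) give feasibility conditions for approximate balance with replacement, under smoothness and eigenvalue assumptions.

The closest results come from discrepancy theory and random integer programming. The Fourier method of Kuperberg, Lovett and Peled (2017) produces exact solutions for highly symmetric systems. Franks and Saks (2020) treat independent lattice-valued columns, with bounds that depend on the covariance and on how far the distribution is from a sublattice. Altschuler and Niles-Weed (2022) obtain constant discrepancy with nearly linearly many columns when the entries are independent. Borst, Dadush and Mikulincer (2023) represent targets exactly as subset sums under anti-concentration and approximate symmetry, using a fraction of the columns that is inverse polynomial in the dimension. Chen et al.\ (2026) treat dense deterministic sets in fixed dimension, again away from sublattices. Covariates in observational studies have rare categories, structural zeros and shared patterns of missingness, so they need not satisfy any of these conditions.

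The second question is how large and how representative the samples can be. Sunflower arguments find disjoint sets with equal sums without regularity conditions (Erd\H{o}s and S\'ark\"ozy 1992), and the spread lemma can place such sets in random groups (Alweiss et al.\ 2021; Frankston et al.\ 2021). That lemma, however, needs groups larger than the selected sets by a logarithmic factor. An investigator wants to keep nearly all the usable units and to know which population they represent.

The third question is whether the samples can always be found quickly when the data are random.

\subsection{Main ideas}

We answer the first two questions with the covariates fixed and arbitrary. The only randomness is in the treatment assignment and the template. If every unit has probability at least $\eta$ of each treatment, then templates of size $(1-o(1))\eta n$ can be matched exactly by all groups after a fraction $o(1)$ of the $n$ units is set aside. It is enough that $\eta n$ be large compared with the total number of categories times two logarithmic factors. For the third question, we observe that a standard assumption on lattice problems implies a negative answer.

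The proof never estimates the probability of a particular vector of category counts. It shows that the counts of a random sample reveal almost nothing about whether a given unit was sampled. A unit about which they reveal much accounts for part of their entropy. The entropy is nearly linear in the number of categories, so few units must be removed before none is revealed. We can then fix the counts and generate the sample one unit at a time. Each conditional inclusion probability stays below the probability that the unit belongs to the treatment group, so the sample can be generated inside that group. This would fail for the last units, which the counts determine. We prevent the failure by leaving a small reserve of units undecided until the end.

Several ingredients are borrowed. Entropy increments of random sums go back to Kaimanovich and Vershik (1983). Extracting a Bernoulli part from a distribution is classical (Mineka 1973; Davis and McDonald 1995). Hiding one contribution behind binomial noise is an idea from differential privacy (Dwork et al.\ 2006; Feldman, McMillan and Talwar 2021). Sequential domination by a product measure is also standard (e.g., Liggett, Schonmann and Stacey 1997).

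\subsection{Outline}

Section~\ref{sec:results} states the results for template matching. Section~\ref{sec:coupling} derives them from a coupling for sums in an abelian group. Section~\ref{sec:limits} gives lower bounds on trimming and addresses computation, and Section~\ref{sec:summary} concludes. Two proofs are in the appendices.

\section{Representative matching under overlap}\label{sec:results}

\subsection{Units, treatments and templates}

The population is $[n]=\{1,\ldots,n\}$. There are $P$ categorical covariates with $d$ categories in total, and $x_i\in\{0,1\}^d$ lists the category indicators of unit $i$. For $A\subseteq[n]$, let $S(A)=\sum_{i\in A}x_i$. Two sets are finely balanced when they have the same value of $S$, which forces them to have the same size.

There are $m\ge2$ treatments. Independently across units, unit $i$ receives treatment $a$ with probability $e_{a,i}$, and $\cL_a$ is the set of units that receive it. The template $\cT\subseteq[n]$ is drawn independently of the assignment. For each $a$, Bennett et al.\ solve
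\begin{equation}\label{eq:mip}
\min\Big\{\Big\|\sum_{i\in\cL_a}z_ix_i-S(\cT)\Big\|_1:\ \sum_{i\in\cL_a}z_i=|\cT|,\ z\in\{0,1\}^{\cL_a}\Big\}.
\end{equation}

We call a random template \emph{$\delta$-reproducible} if, using additional randomization, one can define sets $A_1,\ldots,A_m$ such that
\begin{enumerate}
\item[(i)] each $A_a$ has the same distribution as $\cT$;
\item[(ii)] $S(A_1)=\cdots=S(A_m)=S(\cT)$ almost surely;
\item[(iii)] with probability at least $1-\delta$, $A_a\subseteq\cL_a$ for every $a$.
\end{enumerate}
By (ii) and (iii), with probability at least $1-\delta$ all $m$ programs \eqref{eq:mip} have value zero, and hence no integrality gap. By (i), the solutions are also representative with respect to variables that were not balanced.

A \emph{Poisson sample} with probabilities $p$ contains each unit $i$ independently with probability $p_i$. Logarithms are natural. For $T\ge1$ and $\delta\in(0,1/2]$, put
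\[
\Delta=\Delta(T)=C\,d\,\log(2T)\,\log(mT/\delta),
\]
where $C$ is a sufficiently large absolute constant.

\subsection{Simple random templates}

\begin{theorem}\label{thm:srs}
Let $\varepsilon\in(0,1/2]$, suppose that $e_{a,i}\ge\eta$ for all $a$ and $i$, and let $T$ be an integer with
\[
\Delta/\varepsilon^3\le T\le(1-\varepsilon)\eta n .
\]
There is a set $\cG\subseteq[n]$, determined by the covariates and by $T,m,\varepsilon,\delta$, such that
\[
|\cG|\ge\Big(1-\frac{\Delta}{\varepsilon^2T}\Big)n
\]
and a simple random sample of size $T$ from $\cG$ is $\delta$-reproducible.
\end{theorem}

The upper limit on $T$ is asymptotically best possible, since a group may have only about $\eta n$ units. For $P$ binary covariates and fixed $m,\eta,\varepsilon,\delta$, a population of order $P\log^2P$ suffices. Matching typical units exactly can require a population of order $2^P$.

Properties (i) and (ii) have a direct consequence for estimation. Let $y_{a,i}$ be fixed potential outcomes. The mean of $y_a$ over $A_a$ minus the mean of $y_b$ over $A_b$ is unbiased for the average effect in $\cG$, and it is observed on the event in (iii). It does not change when $\theta^\top x_i$ is subtracted from both outcomes. Its standard deviation is therefore at most
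\[
T^{-1/2}\min_\theta\big\{\operatorname{sd}_{\cG}(y_a-\theta^\top x)+\operatorname{sd}_{\cG}(y_b-\theta^\top x)\big\}.
\]
This concerns the solutions we construct, which use the assignment probabilities. It need not hold for an arbitrary solution of \eqref{eq:mip}.

Trimming is unnecessary if no covariate is nearly determined by the others and the template is polynomially larger. We prove the following in Appendix B.

\begin{proposition}\label{prop:notrim}
In the setting of Theorem~\ref{thm:srs}, suppose that $x_1,\ldots,x_n$ are independent draws from a distribution under which each covariate takes each of its categories with conditional probability at least $\kappa>0$ given the other covariates. If $T\ge C'P^2d\log^3(mT/\delta)/(\kappa\varepsilon^2)$, for an absolute constant $C'$, then one can take $\cG=[n]$ with probability at least $1-\delta$ over the covariates.
\end{proposition}

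\subsection{General targets and the largest balanced samples}

Other targets, such as a subgroup or the treated population, correspond to unequal inclusion probabilities $\pi_i$. The next theorem allows any target compatible with overlap. It also trims less, because it may lower a unit's probability without removing the unit.

\begin{theorem}\label{thm:general}
Let $\varepsilon\in[0,1/2]$, let $0\le\pi_i\le(1-\varepsilon)\min_ae_{a,i}$ for all $i$, and let $T=\sum_i\pi_i\ge1$. There are $p_i\in[0,\pi_i]$, determined by the covariates and by $\pi,m,\varepsilon,\delta$, such that
\begin{equation}\label{eq:loss}
\sum_i(\pi_i-p_i)\le\min\big\{\Delta/\varepsilon,\ \sqrt{T\Delta}\big\}
\end{equation}
and a Poisson sample with probabilities $p$ is $\delta$-reproducible.
\end{theorem}

Here $\Delta/0=\infty$. A template drawn with probabilities $\pi$ can be thinned to one with probabilities $p$, and \eqref{eq:loss} bounds the expected number of units deleted. The case $\varepsilon=0$ gives a guarantee for cardinality matching (Zubizarreta, Paredes and Rosenbaum 2014) with exact constraints.

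\begin{corollary}\label{cor:card}
Let $T=\sum_i\min_ae_{a,i}\ge1$. With probability at least $1-2\delta$, the $m$ groups contain mutually finely balanced samples of size at least $T-2\sqrt{T\Delta}$.
\end{corollary}

The leading term cannot be improved in general. If the assignment probabilities are functions of one of the covariates, then balancing that covariate alone limits the expected size to $T$. In that case, when $T\gg\Delta$, exact balance on all the other covariates costs a vanishing fraction of the sample.

\section{Exact balance by sequential coupling}\label{sec:coupling}

This section contains the main argument. Section~\ref{sec:statement} states a coupling for arbitrary sums. Section~\ref{sec:hidden} identifies the units to be trimmed, and Section~\ref{sec:construction} constructs the coupling. Section~\ref{sec:deduce} deduces the two theorems and the corollary.

\subsection{A coupling for sums}\label{sec:statement}

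Until Section~\ref{sec:deduce}, let $x_1,\ldots,x_n$ be any nonzero elements of an abelian group. Fix $q\in(0,1/2]^n$ with $Q=\sum_iq_i\ge1$, and fix $\delta\in(0,1)$. For a Poisson sample $W$ with probabilities $q$, put
\[
h=\E\log\big|\{S(A):A\subseteq W\}\big|,\qquad k=160\log(2Q/\delta),\qquad\Lambda=350kh .
\]

\begin{proposition}\label{prop:coupling}
There are margins $s_i\in\{1,\frac12,\frac14,\ldots\}$ that satisfy
\begin{equation}\label{eq:tail}
\sum_{i:\,s_i>u}q_i\le\Lambda/u^2\qquad\text{for all }u\in(0,1)
\end{equation}
and have the following property. Let $u\in(0,1/2]$, and let $p$ satisfy
\begin{equation}\label{eq:p}
p_i=0\ \text{ if }s_i>u,\qquad q_i/2\le p_i\le(1-s_i)q_i\ \text{ if }s_i\le u .
\end{equation}
Then Poisson samples $A$ and $W$, with probabilities $p$ and $q$, can be coupled so that $W$ is independent of $S(A)$ and $\Pr(A\not\subseteq W)\le\delta$.
\end{proposition}

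Without the independence requirement, one could simply thin $W$. Independence is what allows $S(A)$ to be prescribed by a template and shared by all the groups.

\subsection{Hidden units}\label{sec:hidden}

For a fixed set $R\subseteq[n]$, let $X_R=\sum_{j\in R}\sigma_jx_j$, where the $\sigma_j$ are independent fair coins in $\{0,1\}$. Let $D(R,y)$ be the total variation distance between the laws of $X_R$ and $X_R+y$. Adding independent terms cannot increase this distance, so $D(R,y)$ is nonincreasing in $R$.

Write $H$ for entropy, and let $\sigma$ be another fair coin. The difference $H(X_R+\sigma y)-H(X_R)$ is the average relative entropy of the laws of $X_R$ and $X_R+y$ with respect to their equal mixture. Each law is at distance $D(R,y)/2$ from the mixture. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
H(X_R+\sigma y)-H(X_R)\ge D(R,y)^2/2 .
\end{equation}
When $R$ is random, $D(R,y)$ and $H(X_R)$ are always computed with $R$ held fixed.

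For $\rho\in(0,1]$, say that $i\in\cG$ is \emph{hidden in $\cG$ at rate $\rho$} if $\E D(R,x_i)\le3/4$, where $R$ is a Poisson sample from $\cG\setminus\{i\}$ with probabilities $\rho q_j$.

\begin{lemma}\label{lem:peel}
Starting from any set, repeatedly remove a unit that is not hidden in the current set at rate $\rho$, until no such unit remains. The removed units satisfy $\sum_iq_i\le4h/\rho$.
\end{lemma}

\begin{proof}
Let $F(\cG)=\E H(X_R)$, where $R$ is a Poisson sample from $\cG$ with probabilities $\rho q_j$. Entropy is at most the logarithm of the size of the support, so $0\le F(\cG)\le h$. Suppose that $i$ is not hidden in $\cG$, and let $R'=R\setminus\{i\}$. By \eqref{eq:pinsker} and Jensen's inequality,
\[
F(\cG)-F(\cG\setminus\{i\})=\rho q_i\,\E\big[H(X_{R'\cup\{i\}})-H(X_{R'})\big]\ge\frac{\rho q_i}{2}\Big(\frac34\Big)^2\ge\frac{\rho q_i}{4}.
\]
Summing over the removals proves the lemma.
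\end{proof}

Put $\cG_0=[n]$. For $\ell\ge1$, obtain $\cG_\ell$ by applying the lemma to $\cG_{\ell-1}$ at rate
\[
\rho_\ell=4^{-\ell}/(16k).
\]
Every unit of $\cG_\ell$ is then hidden in $\cG_\ell$ at rate $\rho_\ell$. Since $D(\emptyset,x_i)=1$, the set $\cG_\ell$ is empty once $\rho_\ell Q<1/4$. The \emph{level} of unit $i$ is the largest $\ell$ with $i\in\cG_\ell$, and its margin is $s_i=2^{-\ell}$.

Given $u\in(0,1)$, let $\ell$ be the least integer with $2^{-\ell}\le u$. Then $4^\ell<4/u^2$ and $\{i:s_i\le u\}=\cG_\ell$. Hence
\[
\sum_{i:\,s_i>u}q_i\le\sum_{j=1}^{\ell}64kh\,4^j\le\frac{1024\,kh}{3u^2},
\]
which proves \eqref{eq:tail}.

\subsection{Constructing the coupling}\label{sec:construction}

Fix $u$ and $p$ as in \eqref{eq:p}, and call $i$ \emph{active} if $s_i\le u$. We first generate $A$ with some auxiliary variables, independently across active units.

Put $\tau_i=s_i^2/4$, draw $t_i$ uniformly from $[0,1]$, and define
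\[
\gamma_i=\sqrt{\frac{\tau_i}{\max\{t_i,\tau_i\}}},\qquad v_i=\frac{\lambda_iq_i}{1+\gamma_i},
\]
where the constant $\lambda_i\in[1/2,1]$ is chosen below. Draw an indicator $J_i$, and a fair coin $\sigma_i$ independent of $(t_i,J_i)$, and define $V_i$ as follows.
\begin{itemize}
\item If $t_i>\tau_i$, then $\Pr(J_i=1\mid t_i)=2v_i$ and $V_i=J_i\sigma_i$. Here $2v_i\le1$ because $q_i\le1/2$.
\item If $t_i\le\tau_i$, then $\Pr(J_i=1\mid t_i)=v_i$ and $V_i=J_i$. We call such an $i$ a \emph{reserve} unit.
\end{itemize}
Let $A$ be the set of active units with $J_i\sigma_i=1$. Every $i\in A$ has $V_i=1$, and for a reserve unit $V_i$ does not reveal the coin $\sigma_i$. In both cases,
\begin{equation}\label{eq:v}
\Pr(V_i=1\mid t_i)=v_i\le\frac{q_i}{1+\gamma_i},\qquad\Pr(J_i=1\mid t_i)\ge\frac{q_i}{4}.
\end{equation}
We have $\Pr(i\in A)=\lambda_iq_ig_i$, where
\[
1\ge g_i=\frac{\tau_i}{4}+\int_{\tau_i}^1\frac{dt}{1+\sqrt{\tau_i/t}}\ge\int_{\tau_i}^1\big(1-\sqrt{\tau_i/t}\big)\,dt\ge1-2\sqrt{\tau_i}=1-s_i .
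\]
Choose $\lambda_i=p_i/(q_ig_i)$, which lies in $[1/2,1]$ by \eqref{eq:p}. Then $A$ is a Poisson sample with probabilities $p$.

Order the active units by increasing level and, within a level, by decreasing $t_i$. Write $j\prec i$ if $j$ comes before $i$, let $\mathbf t=(t_j)$, and put
\[
\beta_i=\Pr\big(V_i=1\,\big|\,S(A),\ \mathbf t,\ (V_j)_{j\prec i}\big).
\]
The main estimate, proved in Appendix A, is that this conditional probability rarely exceeds $q_i$. We write $z_+=\max\{z,0\}$.

\begin{lemma}\label{lem:key}
Every active unit satisfies $\E(\beta_i-q_i)_+\le\delta q_i/Q$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
We generate the same variables in a different order. First draw $(S(A),\mathbf t)$ from its joint law. Independently, draw independent uniform variables $U_1,\ldots,U_n$ on $[0,1]$, and let $W=\{i:U_i\le q_i\}$. This is a Poisson sample with probabilities $q$, independent of $S(A)$.

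Next, go through the active units in order. Evaluate $\beta_i$ at the values generated so far, and set $V_i=1$ exactly when $U_i\le\beta_i$. This gives $(S(A),\mathbf t,V)$ its correct joint law. Finally, draw $A$ from its conditional law given these variables.

If $A\not\subseteq W$, then $q_i<U_i\le\beta_i$ for some active $i$. Given $\mathbf t$, the variable $\beta_i$ is a function of $S(A)$ and $(U_j)_{j\prec i}$, so it is independent of $U_i$. By Lemma~\ref{lem:key},
\[
\Pr(A\not\subseteq W)\le\sum_{i\text{ active}}\E(\beta_i-q_i)_+\le\delta.\qedhere
\]
\end{proof}

\subsection{From the coupling to matched samples}\label{sec:deduce}

We return to category indicators. Each coordinate of a subset sum of $W$ lies in $\{0,\ldots,|W|\}$, so $h\le d\log(1+Q)$ by Jensen's inequality. We will apply Proposition~\ref{prop:coupling} with $T\le Q\le2T$ and with $\delta'=\delta/(4mT)$ in place of $\delta$. For $C$ large enough, this gives $\Lambda\le\Delta/8$.

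\begin{lemma}\label{lem:glue}
Suppose that $q_i\le e_{a,i}$ for all $a$ and $i$. Let $A$ have the law of $\cT$, and let $W$ be a Poisson sample with probabilities $q$ that is independent of $S(A)$. If $\Pr(A\not\subseteq W)\le\delta/m$, then $\cT$ is $\delta$-reproducible.
\end{lemma}

\begin{proof}
Form $W_a$ by keeping each $i\in\cL_a$ independently with probability $q_i/e_{a,i}$. Then $(S(\cT),W_a)$ has the same law as $(S(A),W)$. Draw $A_a$ from the conditional law of $A$ given $(S(A),W)$, evaluated at $(S(\cT),W_a)$. Then $S(A_a)=S(\cT)$, and $(A_a,W_a)$ has the law of $(A,W)$. This gives (i) and (ii), and a union bound gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:srs}]
Take all $q_i$ equal to $\bar q=T/((1-\varepsilon)n)$, which is at most $\eta\le1/2$. Let $u=\varepsilon/2$ and $\cG=\{i:s_i\le u\}$. By \eqref{eq:tail},
\[
1-\frac{|\cG|}{n}\le\frac{4\Lambda}{\varepsilon^2Q}\le\frac{\Delta}{2\varepsilon^2T}\le\frac\varepsilon2 .
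\]
Let $p_i=T/|\cG|$ on $\cG$ and $p_i=0$ elsewhere. Condition \eqref{eq:p} holds because
\[
(1-\varepsilon)\bar q\le\frac{T}{|\cG|}\le\frac{1-\varepsilon}{1-\varepsilon/2}\,\bar q\le(1-\varepsilon/2)\bar q .
\]
Take the coupling $(A,W)$ of Proposition~\ref{prop:coupling}. The binomial variable $|A|$ has mean and mode $T$, and $\Pr(|A|<2T)\ge1/2$ by Markov's inequality. Thus $\Pr(|A|=T)\ge1/(4T)$.

Condition on $|A|=T$. This makes $A$ a simple random sample from $\cG$. The event is determined by $S(A)$, so $W$ keeps its law and remains independent of $S(A)$. The conditional probability of $A\not\subseteq W$ is at most $4T\delta'=\delta/m$, and Lemma~\ref{lem:glue} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Ignore the units with $\pi_i=0$. Take $q_i=\pi_i/(1-\varepsilon)\le1/2$, $u=1/2$ and $p_i=q_i(1-\max\{\varepsilon,s_i\})$. Then $p_i\le\pi_i$ and \eqref{eq:p} holds, so Proposition~\ref{prop:coupling} and Lemma~\ref{lem:glue} give reproducibility. By \eqref{eq:tail},
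\[
\sum_i(\pi_i-p_i)=\sum_iq_i(s_i-\varepsilon)_+\le\int_\varepsilon^1\min\{Q,\Lambda/z^2\}\,dz\le\min\big\{\Lambda/\varepsilon,\ 2\sqrt{Q\Lambda}\big\}.
\]
Since $Q\le2T$ and $\Lambda\le\Delta/8$, this proves \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:card}]
Apply Theorem~\ref{thm:general} with $\varepsilon=0$ and $\pi_i=\min_ae_{a,i}$. The expected template size lies between $T-\sqrt{T\Delta}$ and $T$. By Chernoff's bound, the size falls more than $\sqrt{T\Delta}$ below its mean with probability at most $e^{-\Delta/2}\le\delta$.
\end{proof}

\section{Limits of exact balance}\label{sec:limits}

\subsection{The necessary amount of trimming}

Some trimming is unavoidable, even when the population is exponentially larger than the template.

\begin{proposition}\label{prop:rare}
For all integers $P,T\ge2$, there is a population of size $n=2^{P-1}T$ with $P$ binary covariates and the following property. Under any assignment to $m\ge2$ groups, with probability at least $1/e$ some group has no subset finely balanced with a simple random sample of size $T$.
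\end{proposition}

\begin{proof}
Let $r=2^{P-1}$ units have first covariate $1$, one for each pattern of the other covariates. Let all other units have every covariate equal to $0$. The template contains exactly one of the $r$ units with probability
\[
\prod_{j=1}^{T-1}\Big(1-\frac{r-1}{n-j}\Big)\ge(1-1/T)^{T-1}\ge1/e .
\]
Every set finely balanced with such a template contains that same unit, and the unit belongs to only one group.
\end{proof}

The rate in Theorem~\ref{thm:general} is already forced by a single covariate.

\begin{proposition}\label{prop:lower}
Let $n\ge d\ge2$, $\varepsilon\in[0,1/2]$, $m=2$ and $e_{a,i}=1/2$. Let $\cT$ be a Poisson sample with $\pi_i=(1-\varepsilon)/2$, and let $T=\sum_i\pi_i$. There is a covariate with $d$ categories for which the least number of deletions from $\cT$ that permits fine balance has expectation at least $c\min\{d/\varepsilon,\sqrt{Td}\}$, where $c>0$ is an absolute constant.
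\end{proposition}

\begin{proof}
Put $r=\min\{\lfloor n/d\rfloor,\lfloor\varepsilon^{-2}\rfloor\}$ units in each of $d-1$ categories, and the rest in the last category. For one of the first $d-1$, let $Z$ be its count in $\cT$ minus its count in $\cL_1$. At least $Z_+$ template units of this category must be deleted.

The variable $Z$ is a sum of $r$ independent, identically distributed terms in $\{-1,0,1\}$. Each has variance at least $1/4$ and equals $1$ with probability at least $1/8$. Also $\E Z=-\varepsilon r/2\ge-\sqrt r/2$. Hence $\Pr(Z\ge\sqrt r)$ is bounded below by a positive absolute constant. For large $r$ this follows from the Berry--Esseen theorem, and for bounded $r$ from $\Pr(Z=r)\ge8^{-r}$. The expected number of deletions is therefore at least a constant times $(d-1)\sqrt r$. Since $T\le n$, the claim follows.
\end{proof}

Theorem~\ref{thm:general} with $\delta=1/n$ bounds the same expectation from above, within logarithmic factors, for every population with $d$ categories. Up to those factors, no arrangement of the categories into many covariates costs more than the worst single covariate.

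\subsection{Complexity of finding the samples}

Our results establish existence. A known theorem on lattices indicates that no polynomial-time procedure, including any efficient rounding of the relaxation, can achieve them in general.

We use the following consequence of Ajtai (1996) and Micciancio and Regev (2007), in which $c_0$ is an absolute constant. Let $n=n(r)$ and $M=M(r)\ge(rn)^{c_0}$ be polynomially bounded. Suppose that a randomized polynomial-time algorithm, given a uniform matrix $B\in\mathbb Z_M^{r\times n}$, finds a nonzero $z\in\{-1,0,1\}^n$ with $Bz\equiv0\pmod M$ with inverse polynomial probability. Then the shortest independent vectors problem (SIVP) can be approximated within a polynomial factor on every lattice in randomized polynomial time.

\begin{proposition}\label{prop:hard}
Fix an integer $c\ge2$. Let $n=P^c$ units have $P$ independent fair binary covariates, and assign two treatments by fair coins. If a randomized polynomial-time algorithm finds nonempty finely balanced sets $A_1\subseteq\cL_1$ and $A_2\subseteq\cL_2$ with inverse polynomial probability for all large $P$, then SIVP has such an approximation algorithm.
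\end{proposition}

\begin{proof}
Let $g=\lceil c_0(2c+1)\log_2r\rceil$, $M=2^g$ and $P=rg$. For large $r$ we have $n\le r^{2c}$, so $M\ge(rn)^{c_0}$. Use the binary digits of column $i$ of $B$ as the covariates of unit $i$. These are independent fair bits. Assign treatments at random and run the algorithm. If it succeeds, then $z=\mathbf 1_{A_1}-\mathbf 1_{A_2}$ is nonzero. Every digit has the same total in the two sets, so $Bz\equiv0\pmod M$.
\end{proof}

On these instances, Corollary~\ref{cor:card} shows that, with high probability, two finely balanced samples cover all but a vanishing fraction of the population.

\section{Summary and remarks}\label{sec:summary}

Under overlap alone, all treatment groups can reproduce the marginals of a slightly trimmed random template exactly. The required size is governed by the sum of the numbers of categories. The attainable size is optimal to first order, and the trimming in Theorem~\ref{thm:general} is optimal up to logarithmic factors.

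Proposition~\ref{prop:coupling} depends on the size of the features only through $h$. Theorems~\ref{thm:srs} and~\ref{thm:general} therefore hold for any $d$ features with values in $\{0,\ldots,K\}$, one of which is the constant $1$, with $\log(2KT)$ in place of $\log(2T)$. This covers interactions, and moments of continuous covariates recorded to finite precision.

The results have two limitations. The constants are large, so the theorems do not numerically certify the Chilean study. Also, we give no efficient way to compute the trimmed population or the matched samples, and Proposition~\ref{prop:hard} suggests that the speed of solvers depends on further features of the data. It remains open to determine the exact logarithmic factors, and to decide whether a polynomial-time algorithm attains our sample sizes when $P$ is fixed and $d$ grows.

\section*{References}
\begingroup\small

Ajtai, M. (1996). Generating hard instances of lattice problems. \emph{Proceedings of STOC}.

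Altschuler, D. J. and Niles-Weed, J. (2022). The discrepancy of random rectangular matrices. \emph{Random Structures \& Algorithms}. arXiv:2101.04036.

Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. \emph{Annals of Mathematics} 194.

Bennett, M., Vielma, J. P. and Zubizarreta, J. R. (2020). Building representative matched samples with multi-valued treatments in large observational studies. \emph{Journal of Computational and Graphical Statistics} 29, 744--757. arXiv:1810.06707.

Borst, S., Dadush, D. and Mikulincer, D. (2023). Integrality gaps for random integer programs via discrepancy. \emph{Proceedings of SODA}. arXiv:2203.11863.

Chen, L., Hu, T., Mao, Y. and Zhang, G. (2026). Dense subset sum in multi-dimension. arXiv:2607.10343.

Davis, B. and McDonald, D. (1995). An elementary proof of the local central limit theorem. \emph{Journal of Theoretical Probability} 8.

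Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. \emph{Random Structures \& Algorithms} 13.

Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I. and Naor, M. (2006). Our data, ourselves: privacy via distributed noise generation. \emph{Proceedings of EUROCRYPT}.

Erd\H{o}s, P. and S\'ark\"ozy, A. (1992). Arithmetic progressions in subset sums. \emph{Discrete Mathematics} 102.

Feldman, V., McMillan, A. and Talwar, K. (2021). Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. \emph{Proceedings of FOCS}.

Franks, C. and Saks, M. (2020). On the discrepancy of random matrices with many columns. \emph{Random Structures \& Algorithms}. arXiv:1807.04318.

Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. \emph{Annals of Mathematics} 194.

Hochbaum, D. S., Levin, A. and Rao, X. (2020). Algorithms and complexity for variants of covariates fine balance. arXiv:2009.08172.

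Kaimanovich, V. A. and Vershik, A. M. (1983). Random walks on discrete groups: boundary and entropy. \emph{Annals of Probability} 11.

Kuperberg, G., Lovett, S. and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. \emph{Geometric and Functional Analysis} 27.

Liggett, T. M., Schonmann, R. H. and Stacey, A. M. (1997). Domination by product measures. \emph{Annals of Probability} 25.

Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM Journal on Computing} 37.

Mineka, J. (1973). A criterion for tail events for sums of independent random variables. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 25.

Rosenbaum, P. R., Ross, R. N. and Silber, J. H. (2007). Minimum distance matched sampling with fine balance in an observational study of treatment for ovarian cancer. \emph{Journal of the American Statistical Association} 102.

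Silber, J. H., Rosenbaum, P. R., Ross, R. N., et al.\ (2014). Template matching for auditing hospital cost and quality. \emph{Health Services Research} 49.

Wang, Y. and Zubizarreta, J. R. (2019). Large sample properties of matching for balance. arXiv:1905.11386.

Zubizarreta, J. R., Paredes, R. D. and Rosenbaum, P. R. (2014). Matching for balance, pairing for heterogeneity in an observational study of the effectiveness of for-profit and not-for-profit high schools in Chile. \emph{Annals of Applied Statistics} 8, 204--231.

\endgroup

\appendix
\section*{Supplementary Materials}
\setcounter{section}{1}\setcounter{theorem}{0}

\subsection*{Appendix A: Proof of Lemma~\ref{lem:key}}

We need three elementary facts. The first is the Bernoulli part decomposition, and the third is a case of negative association (Dubhashi and Ranjan 1998).

\begin{lemma}\label{lem:facts}\leavevmode
\begin{enumerate}
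\item[(a)] For fixed $R$ and $y$, the variable $X_R$ has the law of $X'+NYy$, where $N\in\{0,1\}$, $\Pr(N=1)=1-D(R,y)$, and $Y$ is a fair coin independent of $(X',N)$.
\item[(b)] Let $f_N$ be the $\mathrm{Binomial}(N,1/2)$ mass function, where $N\ge0$. For $\gamma\in(0,1]$,
\[
\sum_z\big(f_N(z-1)-(1+\gamma)f_N(z)\big)_+\le2e^{-\gamma^2N/18}.
\]
\item[(c)] Suppose that each unit, independently of the others, joins at most one of the sets $R_1,\ldots,R_B$. If $\phi$ is a nonnegative, nonincreasing set function, then $\E\prod_b\phi(R_b)\le\prod_b\E\phi(R_b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $f$ be the mass function of $X_R$, and let $\mu(z)=\min\{f(z),f(z+y)\}$. The total mass of $\mu$ is $1-D(R,y)$. Set
\[
\Pr(X'=z,N=1)=\mu(z),\qquad\Pr(X'=z,N=0)=f(z)-\tfrac12\mu(z)-\tfrac12\mu(z-y)\ge0 .
\]
Then $X'+NYy$ has mass function $f$.

(b) The term with $z=j+1$ is at most $f_N(j)$, and it is positive only if $j+1>(1+\gamma)(N-j)$. For $Y$ with mass function $f_N$, the sum is therefore at most
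\[
\Pr\big((2+\gamma)(Y-N/2)-\gamma N/2+1>0\big)\le\exp\big(\theta-\theta\gamma N/2+9\theta^2N/8\big)
\]
for every $\theta>0$, by Markov's inequality and Hoeffding's lemma. Take $\theta=2\gamma/9$.

(c) Fix the memberships of all units but one. Suppose that this unit joins $R_b$ with probability $r_b$, and that joining lowers the $b$th factor from $c_b$ to $c_b(1-\alpha_b)$, where $\alpha_b\in[0,1]$. The expected product is
\[
\Big(\prod_bc_b\Big)\Big(1-\sum_br_b\alpha_b\Big)\le\prod_bc_b(1-r_b\alpha_b).
\]
The right side is the expectation when the unit joins the different sets independently. Making this replacement for one unit after another leaves the sets independent, with their original marginal laws.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fix an active unit $i$ of level $\ell$, and condition on $t_i$ throughout. Write $\gamma=\gamma_i$ and $v=v_i$. Note that $\ell\ge1$ and that every unit of $\cG_\ell$ is active.

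\emph{Step 1: blocks of unrevealed coins.} Let $w=\tau_i/k$ and $B=\lfloor k/\gamma^2\rfloor$. Then $B\ge k/(2\gamma^2)$ and $Bw\le\max\{t_i,\tau_i\}\le1$. For $b=1,\ldots,B$, define the disjoint blocks
\[
R_b=\big\{j\in\cG_\ell\setminus\{i\}:\ (b-1)w<t_j\le bw,\ J_j=1\big\}.
\]
By \eqref{eq:v}, each $R_b$ is a Poisson sample from $\cG_\ell\setminus\{i\}$ with probabilities at least $wq_j/4=\rho_\ell q_j$. Since $i$ is hidden in $\cG_\ell$ at rate $\rho_\ell$ and $D$ is nonincreasing,
\begin{equation}\label{eq:block}
\E D(R_b,x_i)\le3/4 .
\end{equation}

Suppose that $j\in R_b$ and $j\prec i$. Lower levels come first, so $j$ has level exactly $\ell$, and almost surely $t_j>t_i$. As $t_j\le\max\{t_i,\tau_i\}$, we get $t_j\le\tau_i=\tau_j$. Thus $j$ is a reserve unit and $V_j=J_j$.

Let $\cH$ be the $\sigma$-field generated by $\mathbf t$, by all $J_j$ with $j\ne i$, and by the coins $\sigma_j$ with $j\notin\{i\}\cup R_1\cup\cdots\cup R_B$. We have shown that $(V_j)_{j\prec i}$ is $\cH$-measurable. Given $\cH$, the block sums $X_{R_1},\ldots,X_{R_B}$ and the pair $(J_i,\sigma_i)$ are independent.

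\emph{Step 2: binomial noise in the direction $x_i$.} By Lemma~\ref{lem:facts}(a), we can enlarge the probability space so that
\[
X_{R_b}=X'_b+N_bY_bx_i .
\]
Given $\cH$, the triples $(X'_b,N_b,Y_b)$ have the laws in that lemma and are independent of each other and of $(J_i,\sigma_i)$. Let $\cH'$ be generated by $\cH$ and all the pairs $(X'_b,N_b)$, and put
\[
N=\sum_bN_b,\qquad Z=J_i\sigma_i+\sum_bN_bY_b .
\]
Then $S(A)-Zx_i$ is $\cH'$-measurable. So $\cH'$ and $Z$ determine everything on which $\beta_i$ conditions. With $\beta'=\Pr(V_i=1\mid\cH',Z)$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E(\beta_i-q_i)_+\le\E(\beta'-q_i)_+ .
\end{equation}

\emph{Step 3: the conditional probability.} Given $\cH'$, we have $V_i=1$ with probability $v$. If $V_i=0$, then $Z$ has mass function $f_N$. If $V_i=1$, its mass function $f^*(z)$ is $\frac12(f_N(z-1)+f_N(z))$ when $i$ is a reserve unit, and $f_N(z-1)$ otherwise. By Bayes' rule,
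\begin{align}
\E\big[(\beta'-q_i)_+\mid\cH'\big]
&=\sum_z\big(v(1-q_i)f^*(z)-q_i(1-v)f_N(z)\big)_+\notag\\
&\le v\sum_z\big(f^*(z)-(1+\gamma)f_N(z)\big)_+\notag\\
&\le v\sum_z\big(f_N(z-1)-(1+\gamma)f_N(z)\big)_+\le2q_i\,e^{-\gamma^2N/18}.\label{eq:post}
\end{align}
The first inequality uses $1-q_i\le1-v\le1$ and $q_i\ge(1+\gamma)v$. The second uses convexity of the positive part, and the last is Lemma~\ref{lem:facts}(b).

\emph{Step 4: averaging over the blocks.} Let $\alpha=1-e^{-\gamma^2/18}\ge\gamma^2/20$, and let $\phi(R)=1-\alpha(1-D(R,x_i))$. This function is nonnegative and nonincreasing, and
\[
\E\big[e^{-\gamma^2N/18}\mid\cH\big]=\prod_b\phi(R_b).
\]
By Lemma~\ref{lem:facts}(c) and \eqref{eq:block},
\[
\E e^{-\gamma^2N/18}\le(1-\alpha/4)^B\le e^{-\gamma^2B/80}\le e^{-k/160}=\frac{\delta}{2Q}.
\]
With \eqref{eq:jensen} and \eqref{eq:post}, this gives $\E(\beta_i-q_i)_+\le\delta q_i/Q$ for almost every value of $t_i$. Averaging over $t_i$ completes the proof.
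\end{proof}

\subsection*{Appendix B: Proof of Proposition~\ref{prop:notrim}}

Let $\nu$ be the covariate distribution. Call a set of units $R$ \emph{universal} if $D(R,y)\le1/2$ for every possible covariate vector $y$. Put $M=\lceil144P^2d\log(2T)/\kappa\rceil$, which is at most $T$ when $C'$ is large. We first show that a set $R$ of $M$ units with independent covariates drawn from $\nu$ is universal with probability at least $1/2$.

Let $\Psi(R)=\E_{y\sim\nu}D(R,y)^2$, and add the units of $R$ one at a time. By \eqref{eq:pinsker} and the monotonicity of $D$, each addition raises the expected entropy of the sum by at least $\E\Psi(R)/2$. The final entropy is at most $d\log(M+1)$. Hence
\[
\E\Psi(R)\le\frac{2d\log(M+1)}{M}\le\frac{\kappa}{72P^2},
\]
and $\Psi(R)\le\kappa/(36P^2)$ with probability at least $1/2$.

Fix such an $R$. The function $D(R,\cdot)$ is even and subadditive. Choose one covariate and two of its categories. Draw $y\sim\nu$, and obtain $y'$ and $y''$ by setting that covariate to the two categories. The laws of $y'$ and $y''$ are pointwise at most $\nu/\kappa$, and $y'-y''$ is a fixed vector. By the Cauchy--Schwarz inequality,
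\[
D(R,y'-y'')\le\E D(R,y')+\E D(R,y'')\le2\sqrt{\Psi(R)/\kappa}.
\]
Some covariate vector $y^*$ has $D(R,y^*)\le\sqrt{\Psi(R)}$, and any other is reached from it by at most $P$ changes of category. Every covariate vector $y$ therefore has $D(R,y)\le(2P+1)\sqrt{\Psi(R)/\kappa}\le1/2$, as claimed.

In the proof of Theorem~\ref{thm:srs}, $\cG=\cG_\ell$ for the least $\ell$ with $2^{-\ell}\le\varepsilon/2$, and $k=O(\log(mT/\delta))$. Now let $R$ be a Poisson sample from $[n]$ with probabilities $\rho_\ell q_i$, independent of the covariates, and let $r=\lceil\log_2(8/\delta)\rceil$. For $C'$ large,
\[
\E|R|=\rho_\ell Q\ge\frac{\varepsilon^2T}{256k}\ge4rM .
\]
By Chernoff's bound, $|R|\ge2rM$ except with probability $e^{-rM/2}\le2^{-r}$. In that case, split $2rM$ of its units into two collections of $r$ sets of size $M$. Each collection contains a universal set except with probability $2^{-r}$. So $R$ contains two disjoint universal sets except with probability $3\cdot2^{-r}\le\delta/2$.

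By Markov's inequality, with probability at least $1-\delta$ over the covariates, this event has conditional probability at least $1/2$. On the event, $R\setminus\{i\}$ contains a universal set for every $i$. For such covariates,
\[
\E D(R\setminus\{i\},x_i)\le\tfrac12\cdot\tfrac12+\tfrac12=\tfrac34\qquad\text{for all }i .
\]
Every unit is thus hidden in $[n]$ at rate $\rho_\ell$, and hence at the larger rates $\rho_1,\ldots,\rho_{\ell-1}$. No unit is removed in the first $\ell$ stages, and $\cG=[n]$. \qed

\end{document}
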